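\documentclass[conference,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EP}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Communicating a Sum of Gaussian Sources Over a MAC with Receiver Side Information: A Logarithmic Gain Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the transmission of the sum of $K$ independent Gaussian sources over a symmetric Gaussian multiple access channel (MAC), with one channel use per sample. A component of each source, carrying a fraction $\rho$ of its variance, is known to the receiver only. The $K$ components are independent. In this setting, the lower bound and the lattice scheme that Soundararajan and Vishwanath developed for the difference of two sources are a factor $K$ apart. We close this gap to first order. As $K\to\infty$ at any fixed signal to noise ratio (SNR), and uniformly in $\rho$, the best codes reduce the distortion by the factor $(1+o(1))\,\mathrm{SNR}\,(K(1-\rho)+\ln K)$. Thus, for strong side information, the scheme can be improved by the factor $\ln K$ and the bound by the factor $K/\ln K$. The same expression is an upper bound on the gain for a sum of $K/2$ independent differences without side information. For a single difference with correlation at least $1/3$, we show that the known lower bound is unattainable at high SNR, even by a receiver that is given the common component of the two sources.
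\end{abstract}

\section{Introduction}
In this paper, we ask how much receiver side information is worth when a linear function of Gaussian sources is computed over a Gaussian MAC. The question comes from the work of Soundararajan and Vishwanath \cite{SV08} on the difference of two sources of correlation $\rho$. Their lower bound, which builds on \cite{Wagner}, makes two relaxations. It reveals to the receiver a variable that makes the sources conditionally independent, and it replaces the MAC by parallel channels. Their lattice scheme comes within a factor of two of this bound when the SNR exceeds $1/2$.

We keep the first relaxation, undo the second, and let the number of transmitters grow, with one independent component of side information per source. Call the factor by which a code reduces the distortion its \emph{gain}, and let $s$ be the SNR per transmitter. The arguments of \cite{SV08} bound the gain above by $1+Ks$. They achieve $1+Ks(1-\rho)$ by uncoded transmission and, for $s>1-1/K$, achieve $s+1/K$ by lattice coding. The lattice gain is exactly $1/K$ times the upper bound. That bound is attained if the transmitters also know the side information, or if the channels really are parallel. The problem is to find out what happens when neither is the case.

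For one transmitter nothing is lost by withholding the side information from the encoder \cite{SVZ}. The optimum is achieved by modulo-lattice modulation \cite{KZ}, and also by its random coding counterpart \cite{WNC}. Lattice computation of Gaussian sums over a MAC is due to Nazer and Gastpar \cite{NG}, and \cite{SV12} extends \cite{SV08} to other linear functions of two sources. Hybrid digital and analog coding for the MAC is developed in \cite{LT,MLK}.

Side information at the receiver has also been studied in distributed mean estimation, over noiseless links in \cite{MJST} and with a digital scheme over a MAC in \cite{Jha}. We know of no earlier converse for our model that improves on $1+Ks$.

Our contributions are the following.
\begin{enumerate}
\item We prove a lower bound on the distortion of every code of every blocklength. It shows that a high gain forces the channel output to carry information about each source individually, and that the channel has room for only about $\frac12\ln K$ nats of such information in total.
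\item We give a hybrid scheme that meets this bound to first order. The optimal gain is asymptotic to $s(K(1-\rho)+\ln K)$ whenever this expression and $K$ both tend to infinity.
\item We deduce the same asymptotic upper bound on the gain for a sum of $K/2$ independent copies of the difference in \cite{SV08}, with no side information.
\item We return to the two sources of \cite{SV08}, with their common component given to the receiver. For $\rho\ge1/3$ the gain is at most $1.562(s+3/2)$. In the limit of high SNR and then strong correlation, it is at least $1.236s$.
\end{enumerate}

Section \ref{sec:model} sets up the model and states the main theorem. Section \ref{sec:bound} proves the lower bound on distortion. Sections \ref{sec:uncoded} and \ref{sec:hybrid} treat uncoded transmission and the hybrid scheme. Sections \ref{sec:pairs} and \ref{sec:two} contain the results on differences, and Section \ref{sec:conc} concludes.

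\section{System Model and Notation}\label{sec:model}
Capital letters for signals denote random vectors in $\mathbb{R}^n$. All second moments, entropies and mutual informations are per sample, and logarithms are natural. Thus $\|U\|^2=\frac1n\E\sum_iU(i)^2$. A Gaussian vector of variance $v$ has i.i.d.\ zero mean entries of variance $v$. The conditional entropy power is $\EP(U|W)=e^{2h(U|W)}/(2\pi e)$.

We use two standard facts \cite{EGK}. For every function $g$,
\begin{equation}\label{eq:maxent}
\EP(U|W)\le\|U-g(W)\|^2 .
\end{equation}
If $\xi$ is Gaussian of variance $t$ and independent of $(U,W)$, the conditional entropy power inequality states that
\begin{equation}\label{eq:epi}
\EP(aU+\xi|W)\ge a^2\EP(U|W)+t .
\end{equation}

There are $K\ge2$ sources
\[
S_k=A_k+V_k,\qquad k=1,\dots,K,
\]
where all the $A_k$ and $V_k$ are independent Gaussian vectors, of variances $\rho\sigma^2$ and $(1-\rho)\sigma^2$ respectively, and $0\le\rho<1$. Transmitter $k$ sees only $S_k$ and sends $X_k=f_k(S_k)$, with $\|X_k\|^2\le P$. The receiver sees $A=(A_1,\dots,A_K)$ and
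\[
Y=X_1+\dots+X_K+Z,
\]
where $Z$ is independent Gaussian noise of variance $N$. It forms an estimate $\hat T$ of $T=S_1+\dots+S_K$, with distortion $D=\|T-\hat T\|^2$. Since the sources are independent and symmetric, any choice of signs in $T$ gives the same problem.

Codes may use dithers or other randomness independent of the sources and the noise. In the converse proofs we reveal this randomness to the receiver and condition on it throughout, without showing it in the notation.

Let $s=P/N$. The gain of a code is
\[
G=\frac{K(1-\rho)\sigma^2}{D},
\]
and $G^*=G^*(K,\rho,s)$ is its supremum over all blocklengths and codes. By scaling we take $N=1$ and $(1-\rho)\sigma^2=1$, so that $G=K/D$. We write
\[
\epsilon=1-\rho,\qquad M=1+Ks,\qquad c=K\epsilon+\ln K,\qquad \omega=c\min\{1,s\}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $\omega_0$ such that, for all $K$, $\rho$ and $s$ with $\omega\ge\omega_0$,
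\[
\left|\frac{G^*}{s\,\bigl(K(1-\rho)+\ln K\bigr)}-1\right|\le C\omega^{-1/3}.
\]
\end{theorem}

At a fixed SNR we have $\omega\ge\min\{1,s\}\ln K$, so the error vanishes uniformly in $\rho$ as $K\to\infty$. All constants in $O(\cdot)$ below are absolute. We begin with the converse.

\section{Lower Bound on Distortion with Receiver Side Information}\label{sec:bound}
We split the noise among the transmitters, as in \cite{SV08}, but we do not give the receiver the parallel outputs. We use them to build up $Y$ one transmitter at a time, and we show that each step must raise the entropy of the output.

The first ingredient is the entropy power argument of Oohama \cite{Oohama}. It says that an observation which locates a source without the side information must still be informative when the side information is present.

\begin{lemma}\label{lem:oohama}
Let $S=A_0+V$, where $A_0$ and $V$ are independent Gaussian vectors, $V$ has variance $v>0$, and $A_0$ carries the fraction $r<1$ of the variance of $S$. If $A_0\leftrightarrow S\leftrightarrow W$ and $I(S;W)<\infty$, then
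\[
e^{2I(S;W|A_0)}\ge r+\frac{v}{\EP(S|W)} .
\]
\end{lemma}
\begin{proof}
For $r=0$ this is an identity. Otherwise $A_0=rS+\xi$, where $\xi$ is Gaussian of variance $rv$ and independent of $(S,W)$. Since $I(S;W|A_0)=I(S;W)-I(A_0;W)$, inequality \eqref{eq:epi} gives
\[
e^{2I(S;W|A_0)}=\frac1r\cdot\frac{\EP(A_0|W)}{\EP(S|W)}\ge\frac{r^2\EP(S|W)+rv}{r\,\EP(S|W)} . \qedhere
\]
\end{proof}

Fix a code, and assume that its decoder is the conditional mean. Write $Z=Z_1+\dots+Z_K$ with independent Gaussian terms of variance $1/K$. Put $A^k=(A_1,\dots,A_k)$ and
\[
Y_k=\sum_{i\le k}(X_i+Z_i),\quad T_k=\sum_{i\le k}S_i,\quad
\hat T_k=\E[T_k|Y_k,A^k],\quad D_k=\|T_k-\hat T_k\|^2 .
\]
Then $D_K=D$. However irregular the encoders are, these decoders are stable under the addition of transmitters.

\begin{lemma}\label{lem:stable}
For $1\le j<l\le K$,
\[
\|\hat T_j+S_{j+1}+\dots+S_l-\hat T_l\|^2=D_l-D_j .
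\]
In particular, $D_1\le\dots\le D_K$.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be generated by $Y_j$, $A^j$ and $(S_i,A_i,Z_i)_{j<i\le l}$. By independence, $\E[T_l|\mathcal F]=\hat T_j+S_{j+1}+\dots+S_l$, and this estimate has error $T_j-\hat T_j$. The estimate $\hat T_l$ is also $\mathcal F$-measurable. The orthogonality principle gives the claim.
\end{proof}

The next lemma is the main step. It introduces two auxiliary noisy variables, in the manner of Ozarow \cite{Ozarow}. The first is nearly known to the receiver. The second allows us to run a decoder on simulated transmitters, and so to locate $S_k$ without using $A_k$. Define
\[
\iota_k=h(Y_k|A^k)-h(Y_{k-1}|A^{k-1}).
\]

\begin{lemma}\label{lem:step}
Let $m\ge1$ be an integer, $2\le k\le K-m+1$, and $\theta>0$. Then
\[
2\iota_k+\frac{D_k-D_{k-1}}{\theta}\ \ge\
\ln\left(\rho+\frac{1}{(1+M/m)\,(D_{k+m-1}-D_{k-1}+\theta)}\right).
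\]
\end{lemma}
\begin{proof}
Let $\xi$ be Gaussian of variance $\theta$ and independent of everything else. Set
\[
B=S_k+\hat T_{k-1}+\xi,\qquad W=(Y_k,B,A^{k-1}).
\]
The vector $W$ is a function of $(X_k+Z_k,\,S_k+\xi)$ and of $(Y_{k-1},A^{k-1})$, and the latter pair is independent of $(A_k,S_k,Z_k,\xi)$. Hence $A_k\leftrightarrow S_k\leftrightarrow W$ and $I(S_k;W)<\infty$. Lemma \ref{lem:oohama} gives
\begin{equation}\label{eq:apply}
2I(S_k;W|A_k)\ge\ln\left(\rho+\frac1{\EP(S_k|W)}\right).
\end{equation}

We first bound the left side. By the chain rule,
\[
I(S_k;W|A_k)=I(S_k;Y_k|A^k)+I(S_k;B|Y_k,A^k).
\]
The first term is at most $\iota_k$, because
\[
h(Y_k|S_k,A^k)\ge h(Y_k|S_k,Z_k,A^k)=h(Y_{k-1}|A^{k-1}).
\]
For the second term, Lemma \ref{lem:stable} gives $\|B-\hat T_k\|^2=D_k-D_{k-1}+\theta$. Also $h(B|S_k,Y_k,A^k)\ge h(\xi)$. Using \eqref{eq:maxent} and $\ln(1+x)\le x$, we obtain
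\begin{equation}\label{eq:left}
2I(S_k;W|A_k)\le2\iota_k+\frac{D_k-D_{k-1}}{\theta}.
\end{equation}

We now bound $\EP(S_k|W)$. Let $l=k+m-1$. Take fresh independent copies $(S_i',A_i',Z_i')$ of $(S_i,A_i,Z_i)$ for $k\le i\le l$, and put
\[
\tilde Z=\sum_{i=k}^lZ_i',\qquad \tilde Y=Y_{k-1}+\tilde Z .
\]
We have $\|\tilde Y-Y_k\|^2=\|\tilde Z-X_k-Z_k\|^2\le(M+m)/K$. Moreover $h(\tilde Y|W,S_k)\ge h(\tilde Z)$, and $\tilde Z$ has variance $m/K$. Therefore
\begin{equation}\label{eq:cost}
e^{2I(S_k;\tilde Y|W)}\le1+M/m .
\end{equation}
Write $\hat T_l=\psi(Y_l,A^l)$, and define
\[
F=\psi\Bigl(\tilde Y+\sum_{i=k}^lf_i(S_i'),\,A^{k-1},A_k',\dots,A_l'\Bigr)-\sum_{i=k}^lS_i' .
\]
The first $k-1$ transmitters together with the $m$ copies have the same law as the first $l$ transmitters. Lemma \ref{lem:stable} thus gives $\|\hat T_{k-1}-F\|^2=D_l-D_{k-1}$, and so
\[
\|S_k-(B-F)\|^2=D_l-D_{k-1}+\theta .
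\]
The estimate $B-F$ is a function of $(W,\tilde Y)$ and of the pairs $(S_i',A_i')$. These pairs are independent of $(S_k,W,\tilde Y)$, so \eqref{eq:maxent} yields $\EP(S_k|W,\tilde Y)\le D_l-D_{k-1}+\theta$. With \eqref{eq:cost},
\begin{equation}\label{eq:right}
\EP(S_k|W)=e^{2I(S_k;\tilde Y|W)}\EP(S_k|W,\tilde Y)\le(1+M/m)(D_l-D_{k-1}+\theta).
\end{equation}
Substituting \eqref{eq:left} and \eqref{eq:right} in \eqref{eq:apply} proves the lemma.
\end{proof}

Both the entropy increments and the distortion increments telescope. This gives a bound for all values of the parameters.

\begin{proposition}\label{prop:converse}
Let $m$ be an integer with $1\le m\le K/2$, let $L=K-2m+1$, and let $\eta>0$. The gain of every code satisfies
\begin{equation}\label{eq:converse}
G\le(1+\eta)\frac KL(M+m)\left[\exp\left(\frac1L\ln\frac{MK^2}{m^2G}+\frac1{\eta m}\right)-\rho\right].
\end{equation}
\end{proposition}
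\begin{proof}
We average Lemma \ref{lem:step} over the $L$ values $k=m+1,\dots,K-m+1$. Since the inputs are independent, \eqref{eq:maxent} gives $\EP(Y_k|A^k)\le M$ for every $k$. Given $A^m$, the sum $T_m$ is Gaussian of variance $m$, so
\[
\EP(Y_m|A^m)\ge\frac mK\,e^{2I(T_m;Y_m|A^m)}\ge\frac mK\cdot\frac m{D_m}\ge\frac{m^2G}{K^2}.
\]
It follows that
\[
2\sum_k\iota_k\le\ln\frac{MK^2}{m^2G}.
\]
By the monotonicity of $D_k$, we also have
\[
\sum_k(D_k-D_{k-1})\le D,\qquad \sum_k(D_{k+m-1}-D_{k-1})\le mD .
\]
Choose $\theta=\eta mD/L$. The function $x\mapsto\ln(\rho+1/x)$ is convex and decreasing on $(0,\infty)$, so Jensen's inequality gives
\[
\frac1L\ln\frac{MK^2}{m^2G}+\frac1{\eta m}\ge\ln\left(\rho+\frac{L}{(1+\eta)(M+m)D}\right).
\]
This is \eqref{eq:converse}, because $D=K/G$.
\end{proof}

We now derive the upper bound on $G^*$ in Theorem \ref{thm:main}. Let $\omega$ be large, and set
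\[
\mu=\min\{1,s\},\qquad \eta=\omega^{-1/3},\qquad m=\lceil\eta\mu K\rceil .
\]
Since $c\le2K$, we have $\mu K\ge\eta^{-3}/2$. Hence $m\le2\eta\mu K$, and
\[
K/L=1+O(\eta),\qquad M+m=Ks(1+O(\eta)),\qquad K/m\le\frac1{\eta\mu}=\eta^2c .
\]
We may assume $G\ge sc$, and then $M/G\le1+K$. Since $c\ge\omega$, we have $\ln c\le\eta c$. The argument of the exponential in \eqref{eq:converse} is therefore at most
\[
\frac{\ln(1+K)+2\ln c}{L}+\frac{\eta c}{K}\le x,\qquad\text{where } x=\frac{\ln K+O(\eta c)}{K}.
\]
As $K\ge\omega/2$ and $c\le 2K$, we have $x=O(\eta)$. Thus
\[
e^x-\rho\le\epsilon+x(1+O(\eta))\le\frac cK(1+O(\eta)).
\]
Substituting in \eqref{eq:converse}, we arrive at
\begin{equation}\label{eq:upper}
G^*\le\bigl(1+O(\omega^{-1/3})\bigr)\,sc .
\end{equation}
The next two sections show that this gain can be achieved.

\section{Uncoded Transmission}\label{sec:uncoded}
Each source has variance $1/\epsilon$, so transmitter $k$ may send $X_k=\sqrt{s\epsilon}\,S_k$. The receiver subtracts the contribution of $A$ and is left with $\sqrt{s\epsilon}\sum_kV_k+Z$. Linear estimation gives
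\begin{equation}\label{eq:uncoded}
G_{\mathrm{uncoded}}=1+sK\epsilon .
\end{equation}
By \eqref{eq:upper}, this is asymptotically optimal when $\omega\to\infty$ and $K\epsilon/\ln K\to\infty$. In that range, the fraction $\rho$ of the power is spent on something the receiver already knows, and no code can do better to first order. The term $\ln K$ requires coding.

\section{Hybrid Coding Scheme}\label{sec:hybrid}
In the lattice scheme of \cite{SV08}, each transmitter sends its amplified quantization error. All transmitters share one lattice, and the receiver in effect recovers the sum of the lattice points. For this, a cell must be large enough to contain the uncertainty in the whole sum.

We also send quantization errors, but with independent codebooks whose cells are smaller by a factor of about $\ln K$. The receiver recovers all $K$ quantization points separately, although no power is spent on describing them. The scheme is a $K$-user instance of hybrid coding \cite{WNC,LT,MLK}, and the analysis uses the likelihood encoder of \cite{SCP}.

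\begin{proposition}\label{prop:hybrid}
For $u>0$ let $G_u=1+u+Ks(\epsilon+u)$. If
\begin{equation}\label{eq:cond}
(1+u)^{K-1}G_u<1+Ks\,\frac{\epsilon^2+u}{\epsilon+u},
\end{equation}
then $G^*\ge G_u$. This remains true if the samples of $(A_1,\dots,A_K)$ have any jointly Gaussian law with the same marginals.
\end{proposition}
\begin{proof}
Condition \eqref{eq:cond} is strict and $G_u$ is continuous in $s$. It therefore suffices to approach $G_u$ under a power constraint arbitrarily close to, and above, $s$.

\emph{Test channel.} For a single sample, let
\[
U_k=\frac{u}{\epsilon+u}S_k+\xi_k,\qquad X_k=\gamma(S_k-U_k),\qquad \gamma^2=s(\epsilon+u),
\]
where the $\xi_k$ are independent Gaussians of variance $u/(\epsilon+u)^2$. Then $\E X_k^2=s$, and the pairs $(S_k,U_k)$ are independent given $A$. Direct calculation gives $\Var(S_k|A,U_k)=1/(1+u)$, so
\[
I(U_k;S_k)-I(U_k;A)=\tfrac12\ln(1+u).
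\]
It also gives
\[
a:=\Var(X_k|A)=s\,\frac{\epsilon^2+u}{\epsilon+u},\qquad b:=\Var(X_k|A,U_k)=\frac{\gamma^2}{1+u}.
\]
Given $A$ and all the $U_k$, the sum $T$ has variance $K/(1+u)$, and $Y$ reveals $\gamma T+Z$. Hence the linear estimate of $T$ from $(A,U_1,\dots,U_K,Y)$ has error variance $K/G_u$.

For a set $J$ of $j$ transmitters,
\[
I_j:=I(U_J;Y|A,U_{J^c})=\frac12\ln\frac{1+ja+(K-j)b}{1+Kb}.
\]
This is concave in $j$ and vanishes at $j=0$, so $I_j/j\ge I_K/K$. Condition \eqref{eq:cond} says exactly that $I_K/K>\frac12\ln(1+u)$. We can therefore choose $R>I(U_1;S_1)$ and $\delta>0$ such that
\begin{equation}\label{eq:rates}
jR+\delta<jI(U_1;A)+I_j,\qquad j=1,\dots,K .
\end{equation}

\emph{Encoding.} Let $p$ denote the $n$-fold product densities of this model. Each transmitter has an independent codebook of $\lceil e^{nR}\rceil$ words $U_k(i)$, drawn independently from the marginal law of $U_k$. It chooses the index $i$ with probability proportional to
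\[
\ell_k(i)=\frac{p(U_k(i)\,|\,S_k)}{p(U_k(i))},
\]
and sends $\gamma(S_k-U_k(i))$. Let $\mathbb P$ be the resulting law of the whole system.

Let $\mathbb P'$ be the law under which the indices are uniform and independent of the sources, the chosen words are generated from the sources by the test channel, and all other words are drawn independently as before. Then $d\mathbb P'/d\mathbb P=\prod_k\bar\ell_k$, where $\bar\ell_k$ is the average of $\ell_k(i)$ over the codebook.

Under $\mathbb P$ and given $S_k$, the $\ell_k(i)$ are i.i.d.\ with mean one. Truncate them at $e^{nR'}$, where $I(U_1;S_1)<R'<R$. The average of the truncated terms has conditional variance at most $e^{n(R'-R)}$. The expectation of the discarded part is the probability that the likelihood ratio exceeds $e^{nR'}$ under the test channel, and this tends to zero by the law of large numbers. So each $\bar\ell_k$ tends to one in probability. The total variation distance between $\mathbb P$ and $\mathbb P'$ therefore tends to zero.

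\emph{Decoding.} The receiver looks for the unique tuple of codewords such that, for every nonempty $J$,
\[
\frac{p(U_J\,|\,Y,A,U_{J^c})}{\prod_{k\in J}p(U_k)}>e^{n(|J|R+\delta)} .
\]
For the transmitted tuple under $\mathbb P'$, the normalized logarithm of this ratio converges in probability to the right side of \eqref{eq:rates}. So that tuple passes with probability tending to one. For a tuple whose indices are wrong exactly on $J$, the ratio for $J$ has mean one. It passes with probability at most $e^{-n(|J|R+\delta)}$, and the union bound shows that the probability of a decoding error vanishes. The receiver then applies the linear estimate to each sample.

Under $\mathbb P'$, and hence under $\mathbb P$, the empirical powers converge in probability to $s$ and the empirical distortion to $K/G_u$. Finally, let a transmitter send zero if its word violates the power constraint. Let the receiver replace its estimate of $\sum_kV_k$ by zero if the empirical power of that estimate exceeds $2K$. Both events have vanishing probability. The second change makes the empirical distortion uniformly integrable, so its expectation also tends to $K/G_u$.
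\end{proof}

It remains to choose $u$. Assume $\omega\ge3$, so that $c\ge3$ and $sc\ge1$, and let $y=\ln K-3\ln c$. If $y<1$, then \eqref{eq:uncoded} already exceeds $s(c-1-3\ln c)$. If $y\ge1$, take $u=y/K$. Then
\[
G_u=1+u+s(c-3\ln c)\le3sc,\qquad (1+u)^{K-1}\le e^y=K/c^3 .
\]
The left side of \eqref{eq:cond} is thus at most $3Ks/c^2\le Ks/c$. The right side exceeds $Ksy/(K\epsilon+y)\ge Ks/c$, so \eqref{eq:cond} holds. In both cases,
\[
G^*\ge s(c-1-3\ln c).
\]
Since $c\ge\omega$, this bound and \eqref{eq:upper} prove Theorem \ref{thm:main}.

In particular, suppose that $s$ is fixed and $K(1-\rho)=o(\ln K)$. Then $G^*\sim s\ln K$, whereas the lattice gain is $s+1/K$ (for $s\ge1$) and the parallel channel bound is $1+Ks$.

\section{Sums of Differences Without Side Information}\label{sec:pairs}
The converse also applies to a direct extension of the problem in \cite{SV08}. Let $K$ be even, and let $(S_j,S_j')$, $j=1,\dots,K/2$, be independent Gaussian pairs with variances $\sigma^2$ and correlation $\rho\in[0,1)$. Each of the $K$ sources has its own transmitter. The receiver sees only $Y$ and estimates $\sum_j(S_j-S_j')$.

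This sum has variance $K(1-\rho)\sigma^2$, so the gain is defined as before. Let $G^*_{\mathrm{diff}}$ be its supremum. The case $K=2$ is the problem of \cite{SV08}, whose converse extends to give $G^*_{\mathrm{diff}}\le1+Ks$.

\begin{corollary}
For all sufficiently large $\omega$,
\[
1+sK(1-\rho)\le G^*_{\mathrm{diff}}\le\bigl(1+O(\omega^{-1/3})\bigr)\,s\bigl(K(1-\rho)+\ln K\bigr).
\]
\end{corollary}
\begin{proof}
The first inequality is achieved by uncoded transmission with opposite signs in each pair. For the second, reveal every $S_j'$ to the receiver, which can then cancel the corresponding inputs. What remains is the model of Section \ref{sec:model} with $K/2$ transmitters, $A_j=\rho S_j'$, and $\rho^2$ in place of $\rho$. Hence
\[
G^*_{\mathrm{diff}}\le\frac{2}{1+\rho}\,G^*(K/2,\rho^2,s).
\]
The parameter $\omega$ of the smaller problem is at least half of the original one. By \eqref{eq:upper}, the right side is at most
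\[
\bigl(1+O(\omega^{-1/3})\bigr)\,s\Bigl(K\epsilon+\frac2{1+\rho}\ln K\Bigr).
\]
Finally, $2/(1+\rho)\le1+\epsilon$, and $\epsilon\ln K\le c\,(\ln K)/K=O(\omega^{-1/3}c)$.
\end{proof}

So uncoded transmission of many differences is asymptotically optimal when $\omega\to\infty$ and $K(1-\rho)/\ln K\to\infty$.

\section{Two Sources with Their Common Component at the Receiver}\label{sec:two}
The variable revealed in \cite{SV08} is shared by the two sources, so it is not covered by Section \ref{sec:bound}. We treat it separately. Let $S_k=A+V_k$ for $k=1,2$, where $V_1$ and $V_2$ have variance one and the single vector $A$ has variance $\rho/\epsilon$. The receiver sees $(Y,A)$ and estimates $T=S_1-S_2$. The gain is $G=2/D$, and we write $G_2^*$ for its supremum. The bound of \cite{SV08} is $G_2^*\le1+2s$.

\begin{theorem}\label{thm:two}
If $1/3\le\rho<1$, then
\[
G_2^*\le\frac{\sqrt{17}-1}{2}\Bigl(s+\frac32\Bigr)\quad\text{for all } s>0,
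\qquad\text{and}\qquad
\liminf_{s\to\infty}\frac{G_2^*}{s}\ge\sqrt{1+4\rho}-1 .
\]
\end{theorem}
\begin{proof}
Put $\bar V=(V_1+V_2)/2$ and $\bar S=A+\bar V$. Note that $T$ is independent of $(A,\bar V)$. Let $p$ be the average of $\|X_k-\E[X_k|A]\|^2$ over $k=1,2$, so that $p\le s$. The inputs are independent given $A$, so $\EP(Y|A)\le1+2p$, and
\[
\|X_1-X_2\|^2=2p+\|\E[X_1|A]-\E[X_2|A]\|^2\le4s-2p .
\]
The pair $(T,\bar S)$ determines both sources, and $e^{2I(T;Y|A)}\ge G$. The chain rule gives
\begin{equation}\label{eq:two1}
1+2p\ge e^{2I(T,\bar S;Y|A)}\ge G\,e^{2I(\bar S;Y|T,A)} .
\end{equation}

Since $\rho\ge1/3$, we can write $A=A'+A''$ with independent Gaussian terms, where $A''$ has variance $1/2$. Apply Lemma \ref{lem:oohama} to the source $A''+\bar V$, with $r=v=1/2$ and $W=(Y,T,A')$. This gives
\begin{equation}\label{eq:two2}
e^{2I(\bar S;Y|T,A)}\ge\tfrac12+\tfrac12\,e^{2I(\bar S;Y|T,A')} .
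\end{equation}
Let $\tilde X=X_1+Z'$, where $Z'$ is an independent copy of $Z$. By data processing,
\[
I(\bar S;Y|T,A')\ge I(\tilde X;Y|T,A').
\]
In the decomposition $S_1=(A'+T/2)+(A''+\bar V)$, the two terms are independent and have the same laws as $A$ and $V_1$. Hence $\EP(\tilde X|T,A')=\EP(X_1+Z|A)$.

Given $A$ and $S_2$, the signal $X_1+Z$ determines $Y$, and so yields the estimate $S_2+\hat T$ of $S_1$ with distortion $D$. As $S_2$ is independent of $(S_1,Z)$ given $A$, it follows that
\[
\EP(X_1+Z|A)=e^{2I(S_1;X_1+Z|A,S_2)}\ge1/D=G/2 .
\]
On the other hand, $\EP(\tilde X|Y,T,A')\le\|\tilde X-Y/2\|^2\le(4s-2p+5)/4$. Combining these bounds with \eqref{eq:two1} and \eqref{eq:two2},
\[
1+2p\ge\frac G2+\frac{G^2}{4s-2p+5}.
\]
With $x=1+2p$ and $q=2s+3$, this reads $G^2\le(x-G/2)(2q-x)$. The right side increases with $x$ on $x\le q$, and our $x$ lies in this range. So $G^2\le q(q-G/2)$, which gives $G\le q(\sqrt{17}-1)/4$. This is the first claim.

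For the second claim, change the sign of $S_2$ and apply Proposition \ref{prop:hybrid} with $K=2$. Let $z=\epsilon+u$. Condition \eqref{eq:cond} holds for all large $s$ if $(1+u)z^2<\epsilon^2+u$, which simplifies to $z^2+z<\rho$. In that case $G_u/s\to2z$. If the positive root of $z^2+z=\rho$ exceeds $\epsilon$, let $z$ approach it. Otherwise \eqref{eq:uncoded} already gives the claim.
\end{proof}

As in \cite{SV08}, we measure gaps by the base 2 logarithm of the distortion ratio. Let $s\to\infty$ and then $\rho\to1$. For the receiver that knows $A$, at least $0.35$ bit of the one bit gap is then due to the passage to parallel channels. At least $0.30$ bit is recovered by the hybrid scheme.

\section{Conclusion}\label{sec:conc}
We have found the first order behaviour of the optimal distortion for a sum of many Gaussian sources with independent side information at the receiver. Coding adds $\mathrm{SNR}\cdot\ln K$ to the gain of uncoded transmission, and to first order it adds no more. For strong side information, keeping it from the transmitters therefore costs a factor $K/\ln K$, although it costs nothing for a single source.

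Two questions remain open. We do not know the exact gain for a fixed $K$, and in particular whether the constant $\sqrt5-1$ given by Theorem \ref{thm:two} as $\rho\to1$ is optimal. We also do not know whether the term $\ln K$ can be achieved for sums of differences without side information.

\end{document}
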